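# Federated Learning with Individual Learning Rates: The Geometric Median Breaks Down at √2 − 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric median of locally trained models achieves zero optimality gap against any Byzantine minority, provided that the honest users make enough progress in each round. We ask what it costs to let users choose their own learning rates. For small rates and many users, we determine the exact tolerable fraction of attackers in terms of two quantities: the ratio $R$ between the users' rates, and the relative noise $\nu=\delta^2/K$ left after $K$ local steps. This fraction is $(1-\nu)/2$ for $R=1$ and decreases to $\sqrt{2+2\nu}-1-\nu$ as $R\to\infty$. Thus, even with exact gradients of one common quadratic loss, the breakdown point falls from $1/2$ to $\sqrt2-1$. Aggregating directions and lengths separately restores $(1-\nu)/2$ for every $R$. Beyond that fraction, for large $R$, every memoryless symmetric rule needs a number of rounds exponential in the number of users.

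## I. Introduction

In federated learning (FL), users train a shared model on private data and an aggregation center combines the results. A fraction $\beta$ of the users may be Byzantine and upload arbitrary vectors. A standard defense is the geometric median, which stays bounded whenever $\beta<1/2$ [1], [2].

Zuo, Fan, Hu, Zhang and Gong [3] apply this defense to unprocessed local models and let every user choose its own learning rates. When the gradient variance is at most $\delta^2\|\nabla F\|^2$, they prove linear convergence to the optimum. Their condition is that local training shrinks the squared distance to the optimum by more than the factor $C_\beta^2$, where $C_\beta=(2-2\beta)/(1-2\beta)$.

Other work treats a common learning rate. The coefficient $C_\beta^2$ bounds the error of the geometric median in [4], [5], and determining the best coefficient is posed as a problem in [6]. Local steps are shown to reduce the effect of noise in [7], and breakdown points under data heterogeneity are found in [8]. Gradient noise can defeat median-type rules [9] and, more generally, memoryless rules [10]. Differences of scale can be removed by normalization at the users [11], [12] or at the center [13].

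These results do not determine what individual learning rates cost. The condition of [3] is only sufficient, and it needs a number of local steps that grows with the condition number. The lower bounds in [8]–[10] rely on noise or on differing data. Yet users with different rates upload different models even when their gradients agree. We show that attackers can turn this spread along the descent direction into an uphill step.

Our contributions are as follows.

- First, for a common rate, $K>\delta^2/(1-2\beta)$ local steps suffice, whatever the condition number (Theorem 1).
- Second, and mainly, we find the exact breakdown point of the geometric median for every ratio of rates and every noise level (Theorem 2). For unrestricted ratios the requirement becomes $\delta^2/K<\sqrt{1-2\beta}-\beta$, which no $K$ meets when $\beta>\sqrt2-1$.
- Third, a normalized rule recovers the requirement $\delta^2/K<1-2\beta$ for every ratio (Theorem 3). For unrestricted ratios this is optimal among memoryless symmetric rules (Theorem 4).

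## II. System Model

There are $M$ users, of which $B<M/2$ are Byzantine. The other $H=M-B$ users form the honest set $\mathcal H$. Put $\beta=B/M$ and $\rho=B/H=\beta/(1-\beta)$. The users wish to solve the following problem.

**Problem 1.** Minimize $F(w)$ over $w\in\mathbb R^p$.

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (Strong Convexity).** The function $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

**Assumption 3 (Unbiased Gradients with Bounded Relative Variance).** Given the earlier rounds, the local runs of the honest users are independent. Given also a user's earlier steps in the current round, its stochastic gradient $g$ at $w$ satisfies
$$\mathbb Eg=\nabla F(w),\qquad \mathbb E\|g-\nabla F(w)\|^2\le\delta^2\|\nabla F(w)\|^2 .$$

These are the assumptions of [3] in stochastic-oracle form. Round $t$ has two steps.

**Step 1 (Local Update).** Before the round, honest user $m$ fixes a number of steps and positive rates $\eta_m^{t,k}$. Starting from $w_m^{t,0}=w^t$, it computes
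$$w_m^{t,k}=w_m^{t,k-1}-\eta_m^{t,k}g_m^{t,k}$$
and uploads the last iterate $z_m^t$. Byzantine users see these vectors and upload whatever they like.

**Step 2 (Aggregation and Broadcasting).** The center combines the uploads and broadcasts $w^{t+1}$. In [3], $w^{t+1}$ is a geometric median, that is, a minimizer of $\sum_m\|w-z_m^t\|$.

Let $h_m^t=\sum_k\eta_m^{t,k}$ be the total rate of user $m$. A setup has **type $(h,R,\nu)$** if, for all $t$ and all honest $m$,
$$h\le h_m^t\le Rh,\qquad \delta^2\sum_k(\eta_m^{t,k})^2\le\nu\,(h_m^t)^2 .$$
If each user takes $K$ steps at its own constant rate, one can take $\nu=\delta^2/K$. We assume $0\le\nu\le1$, since the thresholds below vanish at $\nu=1$. The optimality gap is $\Delta^t=F(w^t)-\min F$.

## III. Proposed Aggregation Method and Convergence Analysis

### A. Proposed Aggregation Method

Alongside the geometric median, we study a **normalized rule**. Let $d_m=z_m^t-w^t$, and set
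$$w^{t+1}=w^t+\operatorname{median}\{\|d_1\|,\dots,\|d_M\|\}\cdot\frac1M\sum_{m=1}^M\frac{d_m}{\|d_m\|},\tag{1}$$
where a zero update contributes zero to the sum. The center needs neither $B$ nor the users' rates.

The direction in (1) is that of Fed-NGA [13], a relative of majority voting on signs [14]. The median norm is used as a clipping level in [15]. Our contribution concerning (1) is its exact tolerance and its optimality.

### B. Convergence Analysis

Fix a round, condition on the past, and put $g=\nabla F(w^t)$. If $g=0$, the honest users do not move and both rules return $w^t$. Otherwise define
$$e=-\frac g{\|g\|},\qquad s_m=\frac{h_m^t}h,\qquad Z_m=\frac{z_m^t-w^t}{h\|g\|},\qquad X=\frac{w^{t+1}-w^t}{h\|g\|}.$$
Smoothness gives
$$\Delta^{t+1}\le\Delta^t-h\|g\|^2\,\Gamma,\qquad \Gamma=\langle X,e\rangle-\frac{Lh}2\|X\|^2 .\tag{2}$$
Since $\|g\|^2\ge2\mu\Delta^t$, a bound $\mathbb E\Gamma\ge\gamma>0$ in every round implies $\mathbb E\Delta^{t+1}\le(1-2\gamma\mu h)^t\Delta^1$.

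We begin with a common total rate.

**Theorem 1.** *Consider a setup of type $(h,1,\nu)$ with $\nu<1-2\beta$, and put $\epsilon=1-\sqrt{\nu/(1-2\beta)}$. If $Lh\le\epsilon\sqrt{1-2\beta}/27$, then under every attack the geometric median satisfies*
$$\mathbb E\Delta^{t+1}\le(1-\epsilon\mu h)^t\Delta^1 .$$

*Proof.* We use three lemmas. Call $u$ a *sign* of $y$ if $\|u\|\le1$ and $y=\|y\|u$. The first lemma is a vector form of Cantelli's inequality.

**Lemma 1.** *Let $y$ be a random vector with mean $\bar y$ and $0<\mathbb E\|y\|^2<\infty$, and let $u$ be a sign of $y$. For every unit vector $n$,*
$$1+\langle n,\mathbb Eu\rangle\ge\frac{\|\bar y\|\,(\|\bar y\|+\langle n,\bar y\rangle)}{\mathbb E\|y\|^2}.$$

*Proof.* Scale so that $\mathbb E\|y\|^2=1$. Put $r=\|y\|$, $a=\mathbb Er$ and $b=\|\bar y\|$, so that $b\le a\le1$. Expanding gives
$$\mathbb Eu-a\bar y=\mathbb E[(1-ar)(u-r\bar y)],$$
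$$\mathbb E(1-ar)^2=1-a^2,\qquad \mathbb E\|u-r\bar y\|^2\le1-b^2 .$$
Two applications of Cauchy–Schwarz yield
$$\|\mathbb Eu-b\bar y\|\le\sqrt{(1-a^2)(1-b^2)}+ab-b^2\le1-b^2 .$$
Now take the inner product with $n$. ∎

The first and last assertions of the next lemma are the known description of the medians that attackers can reach [16], [17].

**Lemma 2.** *Let $X$ be a geometric median of $Z_1,\dots,Z_M$. There are signs $u_m$ of $Z_m-X$ such that*
$$\Big\|\frac1H\sum_{m\in\mathcal H}u_m\Big\|\le\rho .\tag{3}$$
*If the honest points have mean $\bar Z$ and variance $V=\frac1H\sum_{\mathcal H}\|Z_m-\bar Z\|^2$, then*
$$\|X-\bar Z\|^2\le\frac V{1-2\beta}.\tag{4}$$
*Conversely, suppose that $x$ differs from all honest points and that the average over $\mathcal H$ of the signs of $Z_m-x$ has norm below $\rho$. If all Byzantine points equal $x$, then $x$ is the only geometric median.*

*Proof.* The optimality condition provides signs with $\sum_{m=1}^Mu_m=0$, which gives (3).

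Suppose $d=\|\bar Z-X\|>0$. Apply Lemma 1 to $Z_m-X$, with $m$ uniform on $\mathcal H$ and $n=(\bar Z-X)/d$. This gives
$$\frac{2d^2}{d^2+V}\le1+\rho=\frac1{1-\beta},$$
which is (4).

Under the last hypothesis, the convex objective has a positive derivative at $x$ in every direction. ∎

**Lemma 3.** *If $LRh\le\tau\le1/6$, then every honest user has $Z_m=s_m(e+\zeta_m)$, where*
$$\|\mathbb E\zeta_m\|\le3\tau,\qquad \|\zeta_m\|_{L^2}\le\sqrt\nu+6\tau .$$

*Proof.* Let $G=\max_k\|\nabla F(w_m^{t,k})\|_{L^2}$, which is finite by induction on $k$. The gradient errors are orthogonal in $L^2$, so their rate-weighted partial sums have norm at most $\sqrt\nu\,h_m^tG$. Hence
$$\|w_m^{t,k}-w^t\|_{L^2}\le2h_m^tG,\qquad \|\nabla F(w_m^{t,k})-g\|_{L^2}\le2\tau G .$$
It follows that $G\le\|g\|/(1-2\tau)$. Thus $\zeta_m$ is the sum of a centered term of $L^2$ norm at most $\sqrt\nu/(1-2\tau)\le\sqrt\nu+3\tau$ and a term of $L^2$ norm at most $2\tau/(1-2\tau)\le3\tau$. ∎

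To prove the theorem, take $\tau=Lh$. By (4), $X=e+\bar\zeta+v$, where $\bar\zeta$ is the honest average of the $\zeta_m$ and
$$\|v\|_{L^2}\le\frac{\sqrt\nu+6\tau}{\sqrt{1-2\beta}}\le1-\epsilon+\frac{6\epsilon}{27}.$$
Also $\|\mathbb E\bar\zeta\|\le\epsilon/9$ and $\|\bar\zeta\|_{L^2}\le1$. Therefore $\mathbb E\langle X,e\rangle\ge2\epsilon/3$ and $\mathbb E\|X\|^2\le9$. So $\mathbb E\Gamma\ge\epsilon/2$, and (2) proves Theorem 1. ∎

**Remark 1.** **1)** The condition of [3] for a common rate $\eta$ is
$$\big(1-2\eta\mu+\eta^2L^2(1+\delta^2)\big)^KC_\beta^2<1 .$$
It forces $K>\frac34\kappa^2(1+\delta^2)$, whereas Theorem 1 needs only $K>\delta^2/(1-2\beta)$. **2)** Averaging noise over small local steps is the idea of [7]. With the coefficient of [4], [5] in place of (4), this argument would require $K>C_\beta^2\delta^2$.

We now allow individual rates. Identify the plane with $\mathbb C$ and the descent direction $e$ with $1$. A point $x$ with $\operatorname{Re}x\le0$ represents a step that makes no progress. For $s\ge1$ put
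$$a_s=\frac{s-x}{|s-x|},\qquad q_s=\frac{|s-x|^2}{|s-x|^2+\nu s^2}.$$
Let $D(x,s)$ be the closed disc with center $q_sa_s$ and radius $1-q_s$. By Lemma 1, it contains the expected sign of $Z-x$ whenever $Z$ has mean $s$ and variance at most $\nu s^2$. Define
$$\rho^*(\nu,R)=\inf_{\operatorname{Re}x\le0}\operatorname{dist}\Big(0,\ \operatorname{conv}\bigcup_{1\le s\le R}D(x,s)\Big),\qquad \beta^*=\frac{\rho^*}{1+\rho^*}.\tag{5}$$

**Theorem 2.** *The breakdown point of the geometric median is $\beta^*(\nu,R)$, in the following sense.*

*(a) Convergence. For every $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$, with this property. If $\beta\le\beta^*(\nu,R)-\epsilon$, $LRh\le c$ and $M\ge C\ln(2R)$, then every setup of type $(h,R,\nu)$ satisfies, under every attack,*
$$\mathbb E\Delta^{t+1}\le(1-c\mu h)^t\Delta^1 .$$

*(b) Divergence. For every $\beta_0>\beta^*(\nu,R)$ there are $c,M_0>0$, depending only on $(\beta_0,\nu,R)$, with this property. Let $\beta\ge\beta_0$, $M\ge M_0$, $\mu h\le c$, $K\ge1$ and $\delta^2=K\nu$. For $F(w)=\frac\mu2\|w\|^2$ on $\mathbb R^2$, there are a setup of type $(h,R,\nu)$, stochastic gradients and an attack such that $\Delta^t\to\infty$ almost surely from every $w^1\ne0$. In this setup each honest user takes $K$ steps at its own fixed rate.*

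*(c) Values. The function $\beta^*$ is nonincreasing in $R$, and*
$$\beta^*(\nu,1)=\frac{1-\nu}2,\qquad \beta^*(0,R)=\frac{1+\sqrt R}{1+\sqrt R+\sqrt{2+2R}},$$
$$\lim_{R\to\infty}\beta^*(\nu,R)=\sqrt{2+2\nu}-1-\nu .$$

*Proof of (a).* Put $\tau=\epsilon/C_0$, where $C_0$ is a large absolute constant. Constants in $O(\tau)$ are absolute and do not depend on $C_0$. All discs lie in the unit disc, so $\beta^*\le1/2$. Hence $1-2\beta\ge2\epsilon$ and $\rho^*-\rho\ge\epsilon$.

Attackers choose their target after seeing the samples, so we need one event that controls all targets. Sort the honest users by $s_m$ and split them into $J=\lceil\tau^{-2}\rceil$ consecutive blocks, of sizes between $H/(2J)$ and $2H/J$. Call $m$ *large* if $\|\zeta_m\|>1/\tau$. Put $\tilde\zeta_m=0$ for large users and $\tilde\zeta_m=\zeta_m$ for the others.

Let $\mathcal E$ be the event that, in every block:

- the fraction of large users is at most $2\tau$;
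- the average of $\tilde\zeta_m$ has norm at most $9\tau$;
- the average of $\|\tilde\zeta_m\|^2$ is at most $\nu+19\tau$.

**Lemma 4.** *Suppose an aggregation rule has these two properties under every attack.*

*(P1) If all but at most $2\tau H$ honest users have $\|Z_m\|\le r$, then $\|X\|\le r/\tau$.*

*(P2) On $\mathcal E$, $\langle X,e\rangle\ge\tau\max\{\tau,\|X\|\}$.*

*If $LRh\le\tau^3/2$ and $M\ge C\ln(2R)$, with $C$ depending only on $\tau$, then $\mathbb E\Gamma\ge\tau^2/4$.*

*Proof.* Lemma 3 gives $\mathbb E\|\zeta_m\|^2\le\nu+18\tau\le4$. So a user is large with probability at most $4\tau^2$, and $\|\mathbb E\tilde\zeta_m\|\le7\tau$.

In a block of size $N\ge4/\tau^2$, the three statistics defining $\mathcal E$ therefore have expectations at most $\tau$, $8\tau$ and $\nu+18\tau$. Changing one user changes each statistic by at most $1/(\tau^2N)$. By McDiarmid's inequality, each exceeds its expectation by $\tau$ with probability at most $\exp(-2\tau^6N)$. Thus
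$$\mathbb P(\mathcal E^c)\le3J\exp(-\tau^6H/J).\tag{6}$$

On $\mathcal E$, (P1) with $r=2R/\tau$ gives $\|X\|\le2R/\tau^2$. Then $\frac{Lh}2\|X\|^2\le\frac\tau2\|X\|$, and (P2) gives $\Gamma\ge\tau^2/2$.

For every outcome, (P1) bounds $\tau\|X\|$ by the second largest honest norm, because $2\tau H\ge1$. By independence,
$$\tau^4\,\mathbb E\|X\|^4\le\sum_{\substack{m,m'\in\mathcal H\\ m<m'}}\mathbb E\|Z_m\|^2\,\mathbb E\|Z_{m'}\|^2\le H^2(3R)^4 .$$
Hence $\|\Gamma\|_{L^2}\le4RH/\tau$, and
$$\mathbb E\Gamma\ge\frac{\tau^2}2\,\mathbb P(\mathcal E)-\frac{4RH}\tau\sqrt{\mathbb P(\mathcal E^c)} .$$
By (6) and $H>M/2$, this is at least $\tau^2/4$ when $C$ is large enough. ∎

For the geometric median, (P1) follows from (4) by counting the exceptional users as Byzantine:
$$\|X\|\le r+\frac r{\sqrt{2\epsilon-4\tau}}\le\frac r\tau .$$

Suppose that $\mathcal E$ holds and the inequality in (P2) fails. Put
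$$x=X-\max\{\langle X,e\rangle,0\}\,e,\qquad \ell_s=\|se-x\| .$$
Then $\langle x,e\rangle\le0$, so $\ell_s\ge\max\{s,\|x\|\}$. The failure of (P2) gives $\|X-x\|\le\tau\max\{1,\|X\|\}$, and hence $\|X-x\|\le2\tau\ell_s$ for all $s\ge1$.

Apply (5) in a plane containing $e$ and $x$, embedding the line in a plane if $p=1$. The direction $n$ of the point of the convex hull nearest to $0$ has inner product at least $\rho^*$ with every point of every disc. That is,
$$q_s(1+\langle n,a_s\rangle)-1\ge\rho^*\qquad(1\le s\le R).\tag{7}$$

The functions $\sigma_s=s/\ell_s$ and $\|x\|/\ell_s$ are monotone in $s$ and take values in $[0,1]$. Call a block *steady* if each of them varies by at most $\tau$ on it. At most $2/\tau$ blocks are not steady, and these contain at most $4\tau H$ users.

Take a steady block, and let $s$ be one of its values $s_m$. Put
$$y_m=\frac{s_m(e+\tilde\zeta_m)-X}{\ell_{s_m}} .$$
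Since $a_s=\sigma_se-x/\ell_s$, we have
$$\|y_m-a_s-\sigma_s\tilde\zeta_m\|\le\tau(4+\|\tilde\zeta_m\|).$$
On $\mathcal E$, the block average of $y_m$ is therefore $a_s+O(\tau)$. The block average of $\|y_m\|^2$ is at most $1+\nu\sigma_s^2+O(\tau)=1/q_s+O(\tau)$.

The vector $u_m$ in (3) is a sign of $y_m$ unless $m$ is large. Replacing $u_m$ by a sign of $y_m$ for the large users changes the block average by at most $4\tau$. Lemma 1 and (7) now show that the block average of $\langle n,u_m\rangle$ is at least $\rho^*-O(\tau)$. Summing over all blocks gives
$$\frac1H\sum_{m\in\mathcal H}\langle n,u_m\rangle\ge\rho^*-O(\tau)>\rho$$
for large $C_0$. This contradicts (3). So (P2) holds, and Lemma 4 and (2) prove (a).

*Proof of (b).* We first show that local training can end in a prescribed two-point distribution.

**Lemma 5.** *Let $F(w)=\frac\mu2|w|^2$ on $\mathbb C$ or $\mathbb R$, and let $s\ge1$. Let $Y$ be a random scalar with mean $1$ that is either constant or two-valued with variance below $\nu$. Put $\delta^2=K\nu$ and $\theta=1-(1-\mu h/K)^K$.*

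*If $\mu h$ is below a positive constant depending only on $(s,Y,\nu)$, there are a rate $\eta$ and gradients obeying Assumption 3 for which $K$ local steps from $w$ end at $(1-\theta sY)w$. Moreover $h\le K\eta\le sh/(1-s\mu h)$, and $K\eta=h$ if $s=1$.*

*Proof.* Define $\eta$ by $(1-\mu\eta)^K=1-\theta s$ and $\mu\eta<1$. The bounds on $K\eta$ follow from monotonicity in $s$, from $\theta\le\mu h$, and from
$$\theta s\le K\mu\eta\le-\ln(1-\theta s).$$

Write the values of $Y$ as $y_0\pm vr_K$, where $|v|=1$ and $1=y_0+vr_0$ with $0\le r_0\le r_K$. Then $\operatorname{Var}Y=r_K^2-r_0^2$. Put $r_k=(r_0^2+k\operatorname{Var}Y/K)^{1/2}$.

Since $r_k$ is nondecreasing, there is a martingale with $Y_0=1$ and $Y_k\in\{y_0\pm vr_k\}$. Each increment has conditional variance $\operatorname{Var}Y/K$, and $Y_K$ has the law of $Y$. Define
$$w_k=(1-\mu\eta)^{k-K}(1-\theta sY_k)\,w,\qquad g_k=\frac{w_{k-1}-w_k}\eta .$$
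Then $w_0=w$ and $w_K=(1-\theta sY_K)w$. The conditional mean of $g_k$ is $\mu w_{k-1}$. Its conditional variance is $|\mu w_{k-1}|^2$ times
$$\frac{(1-\mu\eta)^2\theta^2s^2\operatorname{Var}Y}{K\mu^2\eta^2\,|1-\theta sY_{k-1}|^2}\le\frac{K\operatorname{Var}Y}{|1-\theta sY_{k-1}|^2}.$$
Every $Y_k$ lies on the segment between the values of $Y$. So the last expression is at most $K\nu$ for small $\mu h$, uniformly in $K$. ∎

Put $\rho_0=\beta_0/(1-\beta_0)>\rho^*$. Each disc is the convex hull of its boundary. By (5), there are thus a point $x$ with $\operatorname{Re}x\le0$, finitely many $s_j\in[1,R]$, unit complex numbers $b_j$ and probability weights $\pi_j$ such that
$$\Big|\sum_j\pi_j\big(q_{s_j}a_{s_j}+(1-q_{s_j})b_j\big)\Big|<\rho_0 .\tag{8}$$
The inequality is strict, so we may assume that $\operatorname{Re}x<0$, and that every $s_j<R$ if $R>1$. If $\nu>0$, we may also compute the $q_{s_j}$ with a slightly smaller value $\nu'>0$. If $\nu=0$, put $\nu'=0$.

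For small $\xi>0$ put $x_j=x+\xi b_j$, and let $q_j'$ be $q_{s_j}$ evaluated at $x_j$. Define $Y^{(j)}$ by
$$s_jY^{(j)}=\begin{cases}x_j&\text{with probability }1-q_j',\\ x_j+(s_j-x_j)/q_j'&\text{with probability }q_j'.\end{cases}$$
It has mean $1$ and variance $\nu'$. As $\xi\to0$, the expected sign of $s_jY^{(j)}-x$ tends to the $j$th bracket in (8). Fix $\xi$ so small that (8) holds with these expected signs and no value of $s_jY^{(j)}$ equals $x$.

Divide the honest users into classes in proportions $\pi_j$, up to rounding. By Lemma 5, a user of class $j$ can be made to upload $(1-\theta s_jY^{(j)})w^t$, independently across users and rounds. For small $\mu h$ this setup has type $(h,R,\nu)$. Let every attacker upload $(1-\theta x)w^t$.

Call a round *successful* if the average of the honest signs of $s_jY^{(j)}-x$ has norm below $\rho_0$. Successes are independent across rounds, and their common probability tends to $1$ as $M\to\infty$. The geometric median commutes with similarities of the plane, so Lemma 2 gives $w^{t+1}=(1-\theta x)w^t$ in a successful round.

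In every round the median lies in the convex hull of the uploads. Hence $|w^{t+1}/w^t-1|\le\theta A$, where $A$ bounds $|x|$ and all $|s_jY^{(j)}|$. For $\theta A\le1/2$,
$$\ln\frac{|w^{t+1}|}{|w^t|}\ge\begin{cases}\theta|\operatorname{Re}x|/2&\text{in a successful round},\\-2\theta A&\text{otherwise}.\end{cases}$$
The right side has positive mean once $M$ exceeds a constant independent of $\theta$. The strong law of large numbers proves (b).

*Proof of (c).* Monotonicity is clear from (5). For $R=1$, the distance in (5) is $\max\{2q_1-1,0\}$. It is smallest at $x=0$, where it equals $(1-\nu)/(1+\nu)$.

For $\nu=0$, the discs are points forming an arc of the unit circle. Its angle $\phi$ is the angle subtended at $x$ by the segment $[1,R]$, and the distance in (5) is $\cos(\phi/2)$. For $x=-\alpha+\mathrm iy$ with $\alpha\ge0$,
$$\tan\phi=\frac{(R-1)|y|}{y^2+(1+\alpha)(R+\alpha)}\le\frac{R-1}{2\sqrt R},$$
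with equality at $x=\mathrm i\sqrt R$. Hence $\rho^*(0,R)=(1+\sqrt R)/\sqrt{2+2R}$.

For the limit, put $b=\sqrt{2+2\nu}-1-\nu\ge0$. Then $(b+\nu)^2=1-2b$, so
$$n=\frac{b+\nu+\mathrm ib}{1-b}$$
is a unit vector in the first quadrant. By reflection it suffices to consider $\operatorname{Im}x\le0$. Then $a_s=\alpha_1+\mathrm i\alpha_2$ with $\alpha_1,\alpha_2\in[0,1]$, and $s/|s-x|\le\alpha_1$. Using $\alpha_j\ge\alpha_j^2$, we obtain
$$1+\langle n,a_s\rangle\ge1+\frac{(b+\nu)\alpha_1^2+b\alpha_2^2}{1-b}=\frac{1+\nu\alpha_1^2}{1-b}\ge\frac1{q_s(1-b)} .$$
Every point of every disc therefore has inner product at least $b/(1-b)$ with $n$. Thus $\beta^*(\nu,R)\ge b$ for all $R$.

Conversely, take $x=-\mathrm i\sqrt R$ and let $R\to\infty$. The disc $D(x,1)$ tends to the point $\mathrm i$. The disc $D(x,R)$ tends to a disc containing $(1-\nu n)/(1+\nu)$. Both points have inner product $b/(1-b)$ with $n$, and they lie on opposite closed sides of the line $\mathbb Rn$. The segment joining them therefore contains $\frac b{1-b}n$. So the limit of $\beta^*$ is at most $b$, which proves Theorem 2. ∎

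**Remark 2.**

**1)** The inequality $\beta<\lim_R\beta^*(\nu,R)$ is equivalent to $\nu<\sqrt{1-2\beta}-\beta$. Part (b) with $R=1$ shows that the threshold in Theorem 1 is exact.

**2)** Part (b) is consistent with [3] and shows when strong local progress, as assumed there, is necessary. Above $\beta^*$, any guarantee for large $M$ needs $\mu h>c$. If the rates are at most $2/L$, this means $K=\Omega(\kappa)$, even with exact gradients. Below $\beta^*$, the number of local steps need not depend on $\kappa$.

**3)** With noise, the order $\ln R$ in part (a) is necessary. Take $F=\mu w^2/2$ on $\mathbb R$, $K=1$, $M$ odd and $B\ge1$. Let $(M-1)/2$ honest users use exact gradients and rate $h$. Let the other honest users use rate $Rh$ and gradient $\mu Yw$, where $Y=-1$ with probability $\pi=\nu/(4+\nu)$ and $Y=1+\nu/2$ otherwise. Let the attackers upload $(1+\mu Rh)w^t$. The median equals this value with probability at least $\pi^M$, and equals $(1-\mu h)w^t$ otherwise. So $|\mathbb Ew^t|\to\infty$ whenever $R>\pi^{-M}$ and $w^1\neq0$.

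The normalized rule removes the dependence of the threshold on $R$.

**Theorem 3.** *For rule (1), Theorem 2(a) holds with $\beta^*(\nu,R)$ replaced by $(1-\nu)/2$.*

*Proof.* Choose $\tau$ and $\mathcal E$ as before. We check the two properties in Lemma 4.

Under the hypothesis of (P1), more than half of all users have $\|Z_m\|\le r$, since $\beta+2\tau<1/2$. Hence $\|X\|\le r$.

For (P2), let $u_m=Z_m/\|Z_m\|$, with $u_m=0$ if $Z_m=0$. Let $\mathcal G$ be the set of honest users that are not large and have $\|e+\zeta_m\|\ge\tau$. For $m\in\mathcal G$ put $y_m=e+\zeta_m$, whose sign is $u_m$. For the other honest users put $y_m=0$ and choose the sign $-e$.

On $\mathcal E$, the honest average of $y_m$ is $e+O(\tau)$, and that of $\|y_m\|^2$ is at most $1+\nu+O(\tau)$. Lemma 1 with $n=e$ gives
$$\frac1M\sum_{m\in\mathcal G}(1+\langle e,u_m\rangle)\ge\frac{2(1-\beta)}{1+\nu}-O(\tau)\ge1+\epsilon-O(\tau)\ge1+\tau .$$
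For every user, honest or not, $1+\langle e,u_m\rangle$ lies in $[0,2]$. The upper bound gives $|\mathcal G|>M/2$, so the median $r$ of the $\|Z_m\|$ is at least $\tau$. The lower bound gives $\frac1M\sum_{m=1}^M\langle e,u_m\rangle\ge\tau$. Therefore
$$\langle X,e\rangle\ge\tau r\ge\tau\max\{\tau,\|X\|\},$$
which is (P2). ∎

Call a possibly randomized rule *symmetric* if the conditional law of its step $w^{t+1}-w^t$ is symmetric about zero whenever the multiset $\{d_1,\dots,d_M\}$ equals its negative. This covers every memoryless rule that treats users alike and commutes with reflection about $w^t$. With symmetric tie-breaking, examples include medians, trimmed means, Krum and rule (1).

**Theorem 4.** *Let $(1-\nu)/2<\beta_0<1/2$. There are $R,c,M_0>0$, depending only on $(\beta_0,\nu)$, with this property. Let $\beta\ge\beta_0$, $M\ge M_0$, $\mu h\le c$, $K\ge1$ and $\delta^2=K\nu$. For $F(w)=\mu w^2/2$ on $\mathbb R$, there are a setup of type $(h,R,\nu)$ with $K$ steps per user, stochastic gradients and an attack under which every symmetric rule has*
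$$\mathbb E\Delta^{t+1}\ge(1-\exp(-cM))^t\Delta^1 .$$

*Proof.* As in [10], the attackers complete the honest sample to an uninformative one. A geometric ladder of learning rates makes this cheap.

For $0<a<1$ and $0<\nu'<\nu$, let $Y=-a$ with probability $\pi$ and $Y=b$ otherwise, where
$$\pi=\frac{\nu'}{\nu'+(1+a)^2}<\frac12,\qquad b=1+\frac{\nu'}{1+a}.$$
Then $Y$ has mean $1$ and variance $\nu'$. As $a\to0$ and $\nu'\to\nu$,
$$1-2\pi\to\frac{1-\nu}{1+\nu}<\rho_0=\frac{\beta_0}{1-\beta_0}.$$
Fix $a$, $\nu'$ and an integer $J$ such that $1-2\pi+1/J<\rho_0$. Put $\lambda=b/a$ and $R=\lambda^J$.

Divide the honest users evenly into classes $j=0,\dots,J-1$, and apply Lemma 5 with $s=\lambda^j$. For small $\mu h$ the setup has type $(h,R,\nu)$. In units of $-\theta w^t$, an update of class $j$ is $-a\lambda^j$ with probability $\pi$ and $a\lambda^{j+1}$ otherwise. Thus the positive updates of one class mirror the negative updates of the next.

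Let $N_j^\pm$ count the honest updates equal to $\pm a\lambda^j$. Up to rounding, each interior level has expected imbalance $(1-2\pi)H/J$, and the two end levels together have $H/J$. Hence
$$\sum_{j=0}^J|\mathbb EN_j^+-\mathbb EN_j^-|\le(1-2\pi+1/J)H+O(J).$$
By Hoeffding's inequality, $\sum_j|N_j^+-N_j^-|\le\rho_0H\le B$ with conditional probability at least $1-\exp(-cM)$, for large $M$.

On this event the attackers supply the missing mirror images, and any remaining attackers send zero updates. The step of the center then has a symmetric law, so the conditional expectation of $(w^{t+1})^2$ is at least $(w^t)^2$. Off the event, use $\Delta^{t+1}\ge0$. Iterating proves the theorem. ∎

**Remark 3.**

**1)** Theorems 3 and 4 identify $(1-\nu)/2$ as the optimal threshold for symmetric rules that must handle every ratio of rates with a convergence rate independent of $M$. They do not restrict methods that track users across rounds, or in which users rescale their own updates [11], [12].

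**2)** The negative results concern oracles obeying Assumption 3. The gradients constructed are exact when $\delta=0$ and have i.i.d. multiplicative noise when $K=1$. Otherwise the noise depends on the user's earlier steps in the round. For i.i.d. minibatches with $K>1$, our sufficient conditions hold, but we do not claim that they are necessary. Equality in the thresholds is not treated.

## IV. Numerical Results

This section evaluates the formulas above. No training experiments are reported. With exact gradients, Theorem 2 gives these breakdown points.

| $R$ | 1 | 4 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta^*(0,R)$ | 0.500 | 0.487 | 0.470 | 0.436 | 0.414 |

The next table gives the value that $K/\delta^2$ must exceed under each condition. The experiments of [3] reach $\beta=0.4$, just below the transition.

| $\beta$ | 0.2 | 0.4 | 0.41 | 0.45 |
|---|---|---|---|---|
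| Geometric median, common rate, using $C_\beta^2$ | 7.11 | 36 | 43.0 | 121 |
| Geometric median, common rate, exact | 1.67 | 5 | 5.56 | 10 |
| Geometric median, any ratio, exact | 1.74 | 21.2 | 70.1 | no $K$ suffices |
| Normalized rule, any ratio, exact | 1.67 | 5 | 5.56 | 10 |

Divergence can be checked by hand with eleven users. Take $F(w)=|w|^2/2$ on $\mathbb C$, one exact gradient step, and $0<\eta\le0.01$. Three honest users use rate $\eta$ and three use rate $100\eta$. Five attackers upload $(1+\eta+10\mathrm i\eta)w^t$. Seen from that point, the sum of the honest signs has norm
$$3\left|\frac{2+10\mathrm i}{\sqrt{104}}+\frac{101+10\mathrm i}{\sqrt{10301}}\right|\approx4.82<5 .$$
By Lemma 2, the attackers' point is the unique geometric median. Every honest user lowers the loss, yet the loss of the aggregated model grows geometrically.

## V. Conclusion

We determined the exact breakdown point of geometric-median FL with small, individually chosen learning rates. Differences in rates alone lower it from $1/2$ to $\sqrt2-1$, and with relative noise $\nu$ they lower it from $(1-\nu)/2$ to $\sqrt{2+2\nu}-1-\nu$. Aggregating directions and lengths separately restores linear convergence to the optimum below $(1-\nu)/2$. When the ratio of rates is unrestricted, no memoryless symmetric rule improves on this threshold at a rate independent of the number of users.
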